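# Elementary Proofs of the VC-Dimension Bounds for Spiking Neurons with Programmable Delays

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maass and Schmitt proved that a spiking neuron with $n$ programmable delays has VC-dimension $\Theta(n\log n)$, and that the largest VC-dimension of a feedforward network of such neurons with $l$ edges is $\Theta(l^2)$. We give short, self-contained proofs of both statements. The upper bounds follow from Chow's observation that a set of satisfied linear inequalities is determined by the sum of their coefficient vectors. This replaces both the count of regions in a hyperplane arrangement and the theorem of Goldberg and Jerrum. The quadratic lower bound comes from a network without inhibition that repeatedly sorts two spikes and delays the earlier one.

## 1 Introduction and Definitions

The response of a spiking neuron depends on which of its incoming pulses overlap in time. Transmission delays can therefore store information, just as weights do. The amount they can store, measured by the VC-dimension, was determined in (Maass and Schmitt, 1999) for single neurons and for networks. In this article we derive these bounds by simpler means. No outside result is used in the proofs, and references serve only to attribute ideas.

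### 1.1 The Model

A *feedforward network of spiking neurons* (SNN) is a directed acyclic graph without isolated nodes. Its sources are the input neurons, and one other node is the output neuron. Every edge $e$ has a weight $w_e\in\mathbb R$ and a delay $d_e\ge0$. Every non-input neuron $v$ has a threshold $\theta_v\in\mathbb R$. A *single neuron* is the case where $n$ input neurons are joined directly to the output neuron.

Each neuron fires at most once. If $u$ fires at time $t_u$, then an edge $e=(u,v)$ delivers a *pulse* that is present at $v$ during
$$[\,t_u+d_e,\ t_u+d_e+1\,).$$
The potential $P_v(t)$ is the total weight of the pulses present at $v$ at time $t$. The neuron $v$ fires at the least $t\ge0$ with $P_v(t)\ge\theta_v$, and is *silent* if there is no such $t$. Since $P_v$ is a right-continuous step function, $v$ can fire only at time $0$ or at an endpoint of one of its pulses.

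### 1.2 Coding of Inputs and Outputs

An *input vector* $s$ specifies for each input neuron either silence or a firing time $s_i\ge0$. In *binary coding*, 1 is a spike at time $0$ and 0 is silence. In *analog coding*, a number in $[0,1]$ is a spike at that time. Our upper bounds hold for arbitrary input vectors, and we prove the lower bounds for each of the two codings.

Except in Section 2.3, the output is 1 if the output neuron fires and 0 otherwise. A set of input vectors is *shattered* if each of its labellings by 0 and 1 is produced by some setting of the programmable parameters. The *VC-dimension* is the supremum of the sizes of shattered sets. Logarithms are to base 2.

### 1.3 The Result and Earlier Work

The following statement collects Theorems 2.2, 2.4, 3.1 and 3.3 of (Maass and Schmitt, 1999), in the numbering of the preprint.

**Main Theorem.** *A spiking neuron with $n$ inputs has VC-dimension $\Theta(n\log n)$. The largest VC-dimension of an SNN with at most $l$ edges is $\Theta(l^2)$. For either input coding, the lower bounds hold with fixed weights and thresholds, and the upper bounds hold with all delays, weights and thresholds programmable.*

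Section 2 treats the single neuron. Its lower bound is a condensed form of the original construction, with one input in place of each block of inputs. For the upper bound we keep the original plan of dealing with the delays before the weights, but we count differently. Maass and Schmitt use Schläfli's bound on the regions of a central hyperplane arrangement (Cover, 1965), a reduction from affine to central arrangements, and an estimate for binomial sums. We use one lemma, whose proof is a single inner product. The argument is the one used in (Chow, 1961) to characterize Boolean threshold functions, and it is related to the duality between arrangements and zonotopes (Ziegler, 1995). It applies here because the real-valued inputs enter only the constant terms of the relevant inequalities, and the argument is indifferent to constant terms.

Section 3 treats networks. The same lemma takes the place of the theorem of (Goldberg and Jerrum, 1995), which rests on Warren's bound for sign patterns of polynomials. For the lower bound we store many bits in one parameter, as in (Koiran and Sontag, 1997; Maass and Schmitt, 1999). The network of Maass and Schmitt needs for every bit an AND-gate and a module of five neurons, which uses inhibition to branch on the value of the bit. Ours needs two neurons per bit. All its weights are 1, and every hidden neuron fires on every example, so there is no branching to analyze.

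The ingredients of this network are known in other contexts. Minimum and maximum of arrival times are basic operations of race logic (Madhavan *et al.*, 2014). Repeated folding of an interval is familiar from the tent map, see e.g. (Telgarsky, 2016). Folding is used in (Singh *et al.*, 2026) to produce exponentially many causal regions in spiking networks with positive weights and linearly rising potentials.

Extensions of the Main Theorem to bounded depth and to nonlinear synaptic interactions are given in (Schmitt, 1999; Schmitt, 2004). We do not treat these, nor the separate results of Maass and Schmitt on Boolean function classes and NP-completeness.

## 2 VC-Dimension of a Single Spiking Neuron

### 2.1 Lower Bound

**Theorem 2.1** *Let $k\ge1$ and $2^k<n$. For either input coding, a spiking neuron with $n$ inputs, programmable delays, and suitable fixed weights and threshold has VC-dimension at least $k(n-2^k)$.*

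The choice $k=\lfloor\log(n/\log n)\rfloor$ gives the lower bound $(1-o(1))\,n\log n$.

**Proof.** Call $2^k$ of the inputs *clocks* and number them $r=0,\dots,2^k-1$. Call the others *selectors*. For each selector $i$ and each $j\in\{1,\dots,k\}$ we form an example $(i,j)$. Its *active* inputs are selector $i$ and the clocks $r$ whose $j$-th binary digit is 1. Given a labelling of the examples, let $r_i$ be the $k$-digit number whose $j$-th digit is the label of $(i,j)$.

*Binary coding.* The active inputs fire at time $0$ and the others are silent. All weights are 1 and the threshold is 2. Clock $r$ has delay $r$ and selector $i$ has delay $r_i$. Pulses of different clocks are disjoint. Hence the neuron fires on $(i,j)$ exactly when clock $r_i$ is active, that is, when the label of $(i,j)$ is 1.

*Analog coding.* A clock fires at time $0$ if it is active and at time $1$ otherwise, and a selector does the opposite. Clock $r$ has weight $n$ and delay $3r+1$, selector $i$ has weight 1 and delay $3r_i$, and the threshold is $n+1$. Thus the neuron fires exactly when a clock pulse meets a selector pulse. The pulses of inactive selectors, of active inputs, and of inactive clocks begin at integers congruent to $0$, $1$, and $2$ modulo 3, respectively. So again the neuron fires on $(i,j)$ exactly when clock $r_i$ is active. □

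### 2.2 Upper Bound

**Theorem 2.2** *A spiking neuron with $n$ inputs and all $q=2n+1$ parameters programmable has VC-dimension at most $6q\log q$.*

Together with Theorem 2.1 this gives the first half of the Main Theorem.

**Corollary 2.3** *For either input coding, a spiking neuron with $n$ inputs has VC-dimension $\Theta(n\log n)$.*

All our counting is done by the next lemma. The *pattern* of a list of inequalities at a point is the set of those that hold there.

**Lemma 2.4** *Let $a_1,\dots,a_N\in\{-1,0,1\}^k$ and $b_1,\dots,b_N\in\mathbb R$. As $x$ ranges over $\mathbb R^k$, the inequalities $a_r\cdot x\ge b_r$ have at most $(N+1)^k$ patterns.*

**Proof.** Put $I(x)=\{r:a_r\cdot x\ge b_r\}$ and $c(x)=\sum_{r\in I(x)}a_r$. If $I(x)\ne I(y)$, then
$$\bigl(c(x)-c(y)\bigr)\cdot(x-y)=\sum_{r\in I(x)\setminus I(y)}a_r\cdot(x-y)+\sum_{r\in I(y)\setminus I(x)}a_r\cdot(y-x)>0,$$
because every term is positive. So different patterns have different sums $c(x)$. Each coordinate of $c(x)$ is a subset sum of $N$ fixed numbers from $\{-1,0,1\}$, and hence takes at most $N+1$ values. □

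**Proof of Theorem 2.2.** Suppose that a set $S$ of $m\ge1$ input vectors is shattered. The *critical times* of $s\in S$ are the expressions
$$0,\qquad s_i+d_i,\qquad s_i+d_i+1,$$
where $i$ runs over the inputs that fire. There are at most $q$ of them, and the neuron fires on $s$ exactly when its potential is at least $\theta$ at one of them.

List the inequalities $f\ge g$ for all ordered pairs of different critical times of the same $s\in S$. These are fewer than $mq^2$ inequalities in the $n$ delays, with coefficients in $\{-1,0,1\}$. By Lemma 2.4 they have at most $(mq^2)^n$ patterns.

Fix one such pattern. For every $s$ and each of its critical times, the pattern determines the set $J$ of pulses present. The firing condition at that time is therefore a fixed inequality $\sum_{i\in J}w_i-\theta\ge0$. There are at most $mq<mq^2$ of these, in $n+1$ unknowns, so by Lemma 2.4 they have at most $(mq^2)^{n+1}$ patterns.

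The two patterns together determine the output on all of $S$. Hence
$$2^m\le(mq^2)^q. \tag{1}$$
With $x=m/q$ this reads $2^x\le xq^3$. If $x\ge4$, then $x\le2^{x/2}$, and so $x\le6\log q$. If $x<4$, the same bound holds trivially. □

### 2.3 Pseudo-Dimension

With analog output, the neuron returns $t_v-T$ if it fires at time $t_v$, and $t_0$ if it is silent, where $T$ and $t_0$ are constants. Its *pseudo-dimension* is the VC-dimension of the predicate "the output on $s$ is at least $y$" on pairs $(s,y)$. The corresponding result of Maass and Schmitt needs no further idea.

**Corollary 2.5** *A spiking neuron with $n$ inputs and analog output has pseudo-dimension $\Theta(n\log n)$.*

**Proof.** For the lower bound, add a common constant to all delays in Theorem 2.1, so large that every firing gives an output above $t_0+1$, and take $y=t_0+1$.

For the upper bound, include the constant $y+T$ among the times compared in the first step of the proof of Theorem 2.2. The two patterns then determine whether the neuron fires, and whether it does so before $y+T$. Thus (1) holds with $q=2n+2$. □

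## 3 VC-Dimension of Networks of Spiking Neurons

Suppose that two spikes are separated by a signed time difference $\delta$. If we sort them and then delay the earlier one by $c$, the difference becomes $|\delta|-c$. Repeating this step with $c$ halved each time, we can obtain any sequence of signs from a suitable initial difference. The following network lets an input choose which of these signs to read.

**Theorem 3.1** *For all $m,k\ge1$ there is an SNN with $2m+7k-4$ edges whose VC-dimension is at least $mk$ for either input coding. All its weights are 1, its thresholds are fixed, and only $m$ delays are programmable.*

Taking $m=k=\lfloor l/9\rfloor$ gives the lower bound $\Omega(l^2)$ of the Main Theorem.

**Proof.** The network has inputs $x_1,\dots,x_m,y_1,\dots,y_k$, hidden neurons $u_1,v_1,\dots,u_k,v_k$, and output $z$. The programmable delays are $d_1,\dots,d_m$, and we will choose them in $(0,1)$.

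| Neuron | Threshold | Incoming edges |
|---|---|---|
| $u_1$ | 1 | from each $x_i$, with delay $d_i$ |
| $v_1$ | 1 | from each $x_i$, with delay $1/2$ |
| $u_h$ for $h\ge2$ | 2 | from $u_{h-1}$ and $v_{h-1}$, with delay $0$ |
| $v_h$ for $h\ge2$ | 1 | from $u_{h-1}$ and $v_{h-1}$, with delay $2^{-h}$ |
| $z$ | 3 | from each $u_h$ with delay $3h$; from each $v_h$ and $y_h$ with delay $3h+1$ |

In example $(i,j)$ the inputs $x_i$ and $y_j$ fire at time $0$. All other inputs are silent in binary coding, and fire at time $1$ in analog coding. We first compute the output on this example and then choose the delays.

Let $\alpha_h$ and $\beta_h$ be the firing times of $u_h$ and $v_h$. Then $\alpha_1=d_i$, $\beta_1=1/2$, and for $h\ge 2$
$$\alpha_h=\max(\alpha_{h-1},\beta_{h-1}),\qquad \beta_h=\min(\alpha_{h-1},\beta_{h-1})+2^{-h}.$$
Indeed, by induction $0<\alpha_h<1$ and $0<\beta_h\le1-2^{-h}$, so the two pulses that reach $u_{h+1}$ do overlap. Put $\delta_0=d_i$ and $\delta_h=\alpha_h-\beta_h$. We obtain
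$$\delta_h=|\delta_{h-1}|-2^{-h}\qquad(h=1,\dots,k). \tag{2}$$

The pulses sent to $z$ by $u_h$, $v_h$ and $y_h$ lie in the window $[3h,3h+3)$. These windows are disjoint, so $z$ fires exactly when three pulses with the same index $h$ have a common point. Measured from the start of the window, the pulses of $u_h$ and $v_h$ are
$$[\alpha_h,\ 1+\alpha_h)\qquad\text{and}\qquad[1+\beta_h,\ 2+\beta_h).$$
Their intersection lies in $[1,2)$ and is nonempty exactly when $\delta_h>0$. The pulse of $y_h$ is $[1,2)$ if $h=j$. Otherwise it is absent or equal to $[2,3)$. Hence the output on $(i,j)$ is 1 exactly when $\delta_j>0$.

Now let a labelling be given, and fix $i$. Put $\sigma_h=1$ if $(i,h)$ has label 1, and $\sigma_h=-1$ otherwise. Define
$$\rho_k=2^{-k-1},\qquad \rho_{h-1}=2^{-h}+\sigma_h\rho_h\qquad(h=k,\dots,1).$$
Downward induction gives $0<\rho_h<2^{-h}$, so we may take $d_i=\rho_0$. If $|\delta_{h-1}|=\rho_{h-1}$, then (2) gives $\delta_h=\sigma_h\rho_h$ and hence $|\delta_h|=\rho_h$. Thus $\delta_j$ has sign $\sigma_j$ for every $j$, and all examples $(i,j)$ receive their labels. Since the outputs on these examples depend on $d_i$ alone, we can do this for all $i$ at once. □

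The case $m=1$ recovers another observation of Maass and Schmitt.

**Corollary 3.2** *SNNs whose only programmable parameter is a single delay can have arbitrarily large VC-dimension.*

One more application of Lemma 2.4 completes the proof of the Main Theorem.

**Theorem 3.3** *An SNN with $l$ edges and all delays, weights and thresholds programmable has VC-dimension less than $36\,l^2$.*

**Proof.** The network has at most $l$ input neurons, at most $l$ other neurons, and at most $3l$ parameters. Let $S$ be a set of $m=36\,l^2$ input vectors. The *critical times* of $s\in S$ are now the expressions
$$\tau+\sum_e \xi_e,\qquad \xi_e\in\{0,\ d_e,\ d_e+1\},$$
where $\tau$ is $0$ or a firing time in $s$, and $e$ runs over the edges. Each $s$ has at most $(l+1)3^l\le6^l$ of them. List the inequalities

- $f\ge g$, for all critical times $f,g$ of the same $s\in S$;
- $\sum_{e\in J}w_e-\theta_v\ge0$, for all sets $J$ of edges and all non-input neurons $v$.

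Their number is at most $m\,36^l+l\,2^l<m\,64^l$, and all coefficients of the parameters lie in $\{-1,0,1\}$. Since $m<64^l$, Lemma 2.4 bounds the number of patterns by
$$(m\,64^l)^{3l}<64^{6l^2}=2^m.$$
So $S$ is not shattered, provided that the pattern determines the outputs on $S$.

To see that it does, take two parameter settings with the same pattern and fix $s\in S$. We show by induction along the graph that each neuron $v$ is either silent under both settings, or fires under both at the time given by one and the same critical expression $f_v$, which involves only the edges of a (possibly empty) path ending at $v$.

This is clear for input neurons. For any other $v$, the same edges $e=(u,v)$ carry pulses under both settings, with endpoints $f_u+d_e$ and $f_u+d_e+1$. These are again critical times, because by acyclicity $e$ lies on no path ending at $u$. By the inequalities of the first kind, these endpoints and the time $0$ are ordered in the same way under both settings, ties included. Hence the same pulses are present at each of them. By the inequalities of the second kind, the threshold is reached at the same ones among them. If there is none, $v$ is silent under both settings. Otherwise an earliest one serves as $f_v$. □

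## 4 Conclusions

The upper bounds depend on one feature of rectangular pulses: every decision in a computation is a linear inequality in which the parameters have coefficients $0$ or $\pm1$. The outcomes of all these decisions on a sample can then be recorded in one bounded integer per parameter. For samples of polynomial size, this integer has $O(\log n)$ bits in a single neuron and $O(l)$ bits in a network. The two constructions show that a delay can store this many bits, up to a constant factor. They also show that inhibition is not needed for either lower bound.

## References

Chow, C. K. (1961), On the characterization of threshold functions, *in* "Proceedings of the Second Annual Symposium on Switching Circuit Theory and Logical Design," pp. 34–38.

Cover, T. M. (1965), Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition, *IEEE Trans. Electron. Comput.* **14**, 326–334.

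Goldberg, P. W., and Jerrum, M. R. (1995), Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers, *Machine Learning* **18**, 131–148.

Koiran, P., and Sontag, E. D. (1997), Neural networks with quadratic VC dimension, *J. Comput. System Sci.* **54**, 190–198.

Maass, W., and Schmitt, M. (1999), On the complexity of learning for spiking neurons with temporal coding, *Inform. and Comput.* **153**, 26–46.

Madhavan, A., Sherwood, T., and Strukov, D. (2014), Race logic: a hardware acceleration for dynamic programming algorithms, *in* "Proceedings of the 41st International Symposium on Computer Architecture."

Schmitt, M. (1999), VC dimension bounds for networks of spiking neurons, *in* "Proceedings of the 7th European Symposium on Artificial Neural Networks," Bruges.

Schmitt, M. (2004), On the sample complexity of learning for networks of spiking neurons with nonlinear synaptic interactions, *Electronic Colloquium on Computational Complexity*, Report TR04-033.

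Singh, M., Montúfar, G., and Kutyniok, G. (2026), Polyhedral geometry of time-to-first-spike neural networks, arXiv:2609.11227.

Telgarsky, M. (2016), Benefits of depth in neural networks, arXiv:1602.04485.

Ziegler, G. M. (1995), "Lectures on Polytopes," Springer, New York.
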